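# AN ACTIVE-CONSTRAINT LOGIC WITH THE FEWEST MULTIPLIER RECALCULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In gradient projection, the desired active set is the one whose multipliers satisfy the Kuhn-Tucker conditions and whose step violates no dropped constraint. Das obtained this set for three constraints from two intermediate multipliers. For more constraints his rule guarantees only nonviolation.

Here the desired set is obtained for any number m ≥ 2 of linearly independent, normalized constraints, by a logic that sees the problem only through its multipliers. With exact multipliers, m − 2 recalculations and (m − 2)(m + 1)/2 intermediate multipliers suffice. If zero multipliers are admitted, no deterministic logic of this kind can do with fewer recalculations, even for nearly orthogonal constraints.

If no single-constraint multiplier vanishes, twice these numbers suffice when each multiplier is known to only O(log mκ) significant digits, κ being the condition number of the Gram matrix. At any finite precision, a deterministic logic needs m − 2 recalculations and about m²/4 intermediate multipliers in the worst case. These counts do not include the logic's own arithmetic.

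## SYMBOLS

| Symbol | Meaning |
|---|---|
| A, M | Gram matrix of the normalized constraint gradients, and its inverse |
| κ | Ratio of the largest to the smallest eigenvalue of A |
| λ | Multipliers with all m constraints active |
| c | Multipliers with each constraint taken alone (λ̄ in Ref. 1) |
| λ^D | Multipliers with the set D dropped, extended by zeros |
| y^D | Rates at which the resulting step leaves the constraints |
| D* | Complement of the desired active set |

## 1. INTRODUCTION

When several constraints have multipliers of the wrong sign, dropping them together may produce a step that violates one of them. Das (Ref. 1) showed that this can happen with three constraints under the worst-violator rule of Sargent and Murtagh (Ref. 2). He sought a logic that gives both nonviolation and the Kuhn-Tucker conditions from as few intermediate multipliers as possible. His logic uses none for m = 2 and at most two for m = 3.

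For larger m, Theorem 2 of Ref. 1 permits a violator to be dropped if its multiplier was positive at all earlier stages. This is safe, but it may stop early. With orthogonal constraints and λ = (−1, …, −1, 1), it drops one constraint where m − 1 should be dropped.

Existence and uniqueness of the desired set for all m are classical (Ref. 3). Given the Gram matrix, the set can be computed in polynomial time for rational data (Ref. 4). Rules that proceed by recalculating multipliers are less satisfactory. The Lawson-Hanson method (Ref. 5) can take exponentially many steps (Ref. 6). Kosachev (Ref. 7) has studied the failure of a related deletion-only rule on a simplex.

The number of recalculations has been studied mainly for logics that see only signs. The signs define a unique sink orientation of a cube (Ref. 8), whose sink can be found with O(1.61^m) evaluations (Ref. 9). The almost quadratic lower bound of Ref. 10 uses orientations that need not come from a matrix. Weber and Widmer (Ref. 11) give a logarithmic lower bound for a class that does. Borzechowski and Weber (Ref. 12) use degeneracy to obtain a linear bound for P-matroids. These lower bounds do not apply to a logic that sees the values of the multipliers.

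The present work determines the number of recalculations such a logic needs. That a linear number should suffice is natural, since each recalculation reveals something about the Gram matrix. The contributions are the exact count, a logic that works from rounded multipliers, and the lower bounds. No reduction in total arithmetic is claimed, since the logics solve auxiliary quadratic programs built from the multipliers they have seen.

Chapter 2 defines the problem. Chapter 3 replaces the sufficient condition of Das by a necessary and sufficient one, and shows that the desired set can always be reached by safe single drops. Chapters 4 and 5 give the logics for exact and rounded multipliers. Chapter 6 gives the lower bounds.

## 2. REVIEW OF GRADIENT PROJECTION

Let m ≥ 2 constraints g_i ≤ 0 hold as equalities at the current point. As in Ref. 1, their gradients are linearly independent and of unit length, and the metric is the identity. Put

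$$A=g_x^Tg_x,\qquad M=A^{-1},\qquad c=-g_x^Tf_x,\qquad \lambda=Mc .$$

Every positive definite A with unit diagonal occurs, together with every c.

Let D be dropped and its complement K retained. Write N^D for the inverse of A_KK, extended by zeros. Then

$$\lambda^D=N^Dc,\qquad N^D_{KK}=M_{KK}-M_{KD}M_{DD}^{-1}M_{DK}. \tag{1}$$

Along the step −f_x − g_xλ^D, the constraint functions decrease at the rates y^D = Aλ^D − c. These vanish on K, and

$$\lambda^D=\lambda+My^D,\qquad y^D_D=-M_{DD}^{-1}\lambda_D . \tag{2}$$

**Definition.** A *violator* is a retained constraint with a negative multiplier. The set D is *safe* if y^D_j > 0 for every j in D. Its complement is the *desired active set* if, in addition, λ^D ≥ 0.

Let y* be the unique solution of

$$\text{minimize } \tfrac12y^TMy+\lambda^Ty\quad\text{subject to } y\ge0. \tag{3}$$

It is characterized by y* ≥ 0, μ* = λ + My* ≥ 0 and μ*·y* = 0. By (2), there is exactly one desired active set, and its complement D* is the support of y*.

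**Definition.** A *logic* is given λ and c, but not A. In a *recalculation* it chooses any D and receives the components of λ^D that it requests. Each such component is an *intermediate multiplier*. The logic may perform any exact computation on what it has received, and must output D*.

The data are *η-rounded* if every reported number, including those in λ and c, has an arbitrary error of at most η times its true magnitude.

## 3. SAFE DROPPING

**Lemma 1.** Let j ∉ D and λ^D_j ≠ 0. Put N = N^D and u = λ^D − λ^{D∪{j}}. Then

$$u=\frac{\lambda^D_j}{N_{jj}}Ne_j,\qquad c^Tu=u^TAu=\frac{(\lambda^D_j)^2}{N_{jj}}>0, \tag{4}$$

and consequently

$$Ne_j=\frac{\lambda_j^D}{c^Tu}\,u,\qquad N^D-N^{D\cup\{j\}}=\frac{uu^T}{c^Tu}. \tag{5}$$

**Proof.** The partitioned inverse formula gives N^D − N^{D∪{j}} = Ne_je_j^TN/N_jj. Multiplication by c gives the expression for u. The remaining statements follow from c^TNe_j = λ^D_j and NAN = N. ∎

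**Theorem 1.** Let j_1, …, j_p be dropped in turn, each being a violator when dropped. Let λ^t be the multipliers after t drops. The dropped set is safe if and only if the triangular system

$$\sum_{s=t+1}^p\lambda^t_{j_s}\,\xi_s=c^T(\lambda^p-\lambda^t),\qquad t=0,\dots,p-1, \tag{6}$$

has a positive solution.

**Proof.** Let y = Aλ^p − c be the final rates. The vectors Aλ^t and c agree on the support of λ^p, so (λ^t)^Ty = c^T(λ^p − λ^t). Thus ξ_s = y_{j_s} solves (6). The diagonal entries are negative, so the solution is unique. ∎

The right sides of (6) are negative by (4). Under the hypothesis of Theorem 2 of Ref. 1, the entries above the diagonal are positive, and back substitution gives ξ > 0. That theorem is therefore a special case.

**Theorem 2.** Every safe set, and in particular D*, can be dropped one constraint at a time so that each constraint is a violator when dropped and every intermediate set is safe.

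**Proof.** Let D be nonempty and safe. Put B = (M_DD)^{-1} and y = y^D_D > 0. Choose i in D minimizing y_i/√B_ii, and put

$$y'=y-\frac{y_i}{B_{ii}}Be_i .$$

Then y'_i = 0 and λ_D + M_DD y' = −(y_i/B_ii)e_i. Hence y' gives the rates for D∖{i}, and i is a violator there.

For j ≠ i, positive definiteness gives |B_ij| < √(B_ii B_jj). Therefore

$$y'_j>y_j-y_i\sqrt{B_{jj}/B_{ii}}\ge0 .$$

So D∖{i} is safe, and induction completes the proof. ∎

This proof uses the familiar fact that an interior point of a polyhedron projects into its nearest facet. Without the safety requirement, such short pivot sequences are known from Ref. 8.

## 4. THE GENERAL CASE WITH EXACT MULTIPLIERS

### 4.1 Introduction

Suppose all the constraints are dropped in turn, each with a nonzero multiplier. With u_t = λ^{t−1} − λ^t, summation of (5) gives

$$M=\sum_{t=1}^m\frac{u_tu_t^T}{c^Tu_t}. \tag{7}$$

This is the conjugate-direction formula for an inverse (Ref. 13). One pass of dropping thus determines problem (3). The logic below also handles a pass that stalls because all the remaining multipliers vanish.

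### 4.2 Active-constraint Logic

Let E be the set of indices whose columns of M are known, and U its complement. Initially E is empty.

For S ⊂ E, equation (2) gives λ^S without a recalculation, and (1) gives the columns of N^S indexed by E. If a further column N^Se_j is found, then (1) and symmetry give column j of M, and j is moved to E.

If c = 0, retain all the constraints. Otherwise repeat the first applicable step below.

**I.** Suppose |U| ≤ 1, or |U| = 2 and c_U ≠ 0. Then A_UU is known. Its diagonal entries are 1, and in the second case its off-diagonal entry follows from A_UU λ^E_U = c_U, since λ^E_U ≠ 0. Equation (1) now gives all of M. Solve (3) and stop.

**II.** If c_U has exactly one nonzero component c_j, obtain column j of M from λ = Mc. Move j to E.

**III.** If c_U has at least two nonzero components, then λ^E_U ≠ 0. Choose j in U with λ^E_j ≠ 0. Recalculate with E ∪ {j} dropped, obtain N^Ee_j from (5), and move j to E.

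**IV.** If c_U = 0, solve (3) with the added condition y_U = 0, and let S be the support of the solution. If λ^S_U ≥ 0, output S and stop.

Otherwise choose a violator j in U. Recalculate with S ∪ {j} dropped, requesting the components in U∖{j}. This gives u = λ^S − λ^{S∪{j}} on U.

- If N^S_ij ≠ 0 for some i in E∖S, request component i as well. The ratio u_i/N^S_ij is the nonzero factor relating u to N^Se_j in (4), so N^Se_j is determined.
- If there is no such i, then u vanishes outside U, and (5) gives N^Se_j.

Move j to E.

**Theorem 3.** With exact multipliers, the logic finds the desired active set of every problem of Chapter 2. It uses at most m − 2 recalculations and at most (m − 2)(m + 1)/2 intermediate multipliers.

**Proof.** Every step stops or enlarges E. The output of step I is correct by (3). In step IV, the set S is safe and λ^S_E ≥ 0 by optimality of the restricted solution. Hence λ^S_U ≥ 0 implies S = D*.

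Step III leaves c_U nonzero, and step II makes it zero. Thus step II occurs at most once, after every step III and before every step IV. Consider the r-th recalculation.

- In step III, |U| = m − r + 1 ≥ 3, and |U| − 1 multipliers are requested.
- In step IV, step II has already occurred. So |U| = m − r ≥ 2, and at most |U| multipliers are requested.

In both cases r ≤ m − 2, and at most m − r multipliers are requested. Summing over r proves the theorem. ∎

For m = 2 and m = 3, the numbers of intermediate multipliers are 0 and 2, as in Ref. 1.

If m ≥ 3 and no retained constraint ever has a zero multiplier, the pass can end at |U| = 3. The equations A_UU λ^E_U = c_U for the three off-diagonal entries then have determinant ±2λ^E_iλ^E_jλ^E_k ≠ 0. Such problems need at most m − 3 recalculations, and none when m = 3.

## 5. THE GENERAL CASE WITH ROUNDED MULTIPLIERS

### 5.1 Introduction

An approximation to M and λ does not determine D*, because positive components of y* may be arbitrarily small. A second pass is therefore made, in which one constraint is settled at a time. Fixing a variable from an approximate solution is the device of Tardos, carried over to quadratic programming in Ref. 14.

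Tildes denote reported numbers and quantities computed from them.

### 5.2 Active-constraint Logic

**I.** Drop all the constraints in turn, always choosing the largest reported multiplier in absolute value. Form M̃ from (7), using the reported numbers.

**II.** Restore all the constraints. Let D be empty and let U, the undecided set, contain every index.

**III.** Let q̃ be the reported vector λ^D_U. If U is empty or q̃ = 0, output D. Otherwise put

$$\tilde W=\tilde M_{UU}-\tilde M_{UD}\tilde M_{DD}^{-1}\tilde M_{DU}$$

and solve

$$\tilde\mu=\tilde q+\tilde W\tilde y,\qquad \tilde y\ge0,\quad\tilde\mu\ge0,\quad\tilde y^T\tilde\mu=0. \tag{8}$$

**IV.** Find the largest component of (ỹ, μ̃), and remove its index j from U. If this component belongs to ỹ, add j to D and recalculate. Return to III.

**Theorem 4.** Suppose no component of c is zero, and the data are η-rounded with

$$\eta\le10^{-4}m^{-3}\kappa^{-7}.$$

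Then the logic finds the desired active set exactly. It uses at most 2(m − 2) recalculations and (m − 2)(m + 1) intermediate multipliers.

**Proof.** Each pass recalculates at most once for each retained-set size m − 1, …, 2. Smaller sets need only c. This gives the counts.

*The first pass.* Write ‖v‖_A = √(v^TAv) and e = η√κ. Rounding changes a vector by at most e times its A-norm.

Fix a stage t, with K retained before the drop. Put u = u_t and a = ‖λ^{t−1}‖_A. Since c_K ≠ 0, a is positive. The choice of the dropped constraint gives ‖u‖_2 ≥ ‖λ^{t−1}‖_2/(2√m). Also ‖λ^t‖_A² = a² − ‖u‖_A², by (4) and the identity ‖λ^D‖_A² = c^Tλ^D. Hence

$$\frac{a}{2\sqrt{m\kappa}}\le\|u\|_A\le a,\qquad \|\tilde u-u\|_A\le2ea .$$

In the dual norm defined by (A_KK)^{-1}, the vector c_K has norm a and rounding error at most ea. Both u and ũ are supported on K, so

$$|\tilde c^T\tilde u-c^Tu|\le ea(a+2ea)+2ea^2\le4ea^2 .$$

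Thus ũ, in the A-norm, and c̃^Tũ both have relative error at most γ = 16emκ, which is less than 1/5.

Multiply a term of (7) on both sides by A^{1/2}. The result is vv^T for a unit vector v. The corresponding rounded term differs from it in spectral norm by at most (3γ + γ²)/(1 − γ) ≤ 4γ. Summing over t gives

$$(1-\zeta)M\preceq\tilde M\preceq(1+\zeta)M,\qquad \zeta=64\eta m^2\kappa^{3/2}<\frac1{60\,\kappa^5\sqrt m}. \tag{9}$$

*The second pass.* It is shown by induction that D ⊂ D* ⊂ D ∪ U.

Put q = λ^D_U, W = N^D_UU, y = y*_U and μ = μ*_U. By the induction hypothesis, μ* vanishes on D and y* vanishes outside D ∪ U. The relation Aμ* = c + y* then gives μ = q + Wy. So (y, μ) solves the exact version of (8).

If q̃ = 0, then q = 0, so y = 0 and D = D*. The same conclusion is immediate if U is empty. Assume now that q ≠ 0, and use Euclidean norms.

Since A has unit diagonal, the eigenvalues of W lie in [1/κ, κ]. From y^TWy = −q^Ty it follows that ‖y‖ ≤ κ‖q‖.

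A Schur complement is obtained by partial minimization of a quadratic form, so (9) also holds for W̃ and W. Thus ‖W̃ − W‖ ≤ ζκ, and the eigenvalues of W̃ lie in [1/(2κ), 2κ]. Now

$$\tilde\mu-\mu=\tilde W(\tilde y-y)+r,\qquad r=(\tilde W-W)y+\tilde q-q,\qquad \|r\|\le2\zeta\kappa^2\|q\| .$$

Complementarity gives (ỹ − y)^T(μ̃ − μ) ≤ 0. Hence ‖ỹ − y‖ ≤ 2κ‖r‖ and ‖μ̃ − μ‖ ≤ 5κ²‖r‖. Every component of (ỹ, μ̃) is therefore in error by at most 10ζκ⁴‖q‖.

The largest component h satisfies

$$\tfrac12\|q\|\le\|\tilde q\|=\|\tilde\mu-\tilde W\tilde y\|\le3\kappa\sqrt m\,h .$$

By (9), h exceeds the error bound, so the corresponding exact component is positive. If it is y_j, then j ∈ D*. If it is μ_j, then j ∉ D*. Step IV thus preserves the induction hypothesis and reduces U. ∎

## 6. LOWER BOUNDS

### 6.1 Introduction

In this chapter the logic may also request the rates y^D_j. Put z^D = λ^D − y^D. This vector holds the multipliers of the retained constraints and the negated rates of the dropped ones. The initial data λ and c are its values with nothing dropped and with everything dropped.

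The problems below conceal each constraint until all earlier ones have been treated correctly. This is the pattern of the LeadingOnes search problem (Ref. 15), realized here by nearly orthogonal unit gradients.

### 6.2 A Family of Problems

Fix 0 < ε ≤ 1/4. For a string σ = (σ_1, σ') of signs, define (A, c) from the pair (A', c') belonging to σ', starting with the empty string:

$$A=\begin{bmatrix}1&-\varepsilon c'^T\\-\varepsilon c'&A'\end{bmatrix},\qquad 
c=\begin{cases}(1,\;0)&\text{if }\sigma_1=+1,\\(-1,\;\varepsilon c')&\text{if }\sigma_1=-1.\end{cases} \tag{10}$$

By induction, |c_t| ≤ ε^{t−1} and |A_st| ≤ ε^{|s−t|}. The absolute off-diagonal row sums are at most δ = 2ε/(1 − ε) < 1. So A is positive definite with unit diagonal, and κ ≤ (1 + δ)/(1 − δ), which tends to 1 as ε tends to 0.

**Definition.** Position t is *right* for D if it is retained and σ_t = +1, or dropped and σ_t = −1. Otherwise it is *wrong*. It is *live* if all earlier positions are right.

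**Lemma 2.** For the problems (10):

(i) If t is not live, z^D_t = 0.

(ii) If t is live, z^D_t/(σ_tε^{t−1}) is positive and tends to 1 as ε tends to 0.

(iii) The vector z^D does not depend on the signs following the first wrong position.

(iv) D* = {t : σ_t = −1}.

**Proof.** Put F = c^Tλ^D. Let primes refer to the shorter problem, with the same choices for constraints 2, …, m. Put ρ = 1/(1 − ε²F'). Substitution in (10) verifies the following table.

| σ_1 | Constraint 1 | λ^D | z^D | F |
|---|---|---|---|---|
| +1 | dropped (wrong) | 0 | (1, 0) | 0 |
| −1 | retained (wrong) | (−1, 0) | (−1, 0) | 1 |
| +1 | retained (right) | ρ(1, ελ') | ρ(1, εz') | ρ |
| −1 | dropped (right) | (0, ελ') | (−1/ρ, εz') | ε²F' |

By induction 0 ≤ F ≤ 2, so 1 ≤ ρ ≤ 1/(1 − 2ε²). Statements (i)–(iii) follow from the table by induction. When every position is right, (ii) shows that the retained multipliers and the dropped rates are positive. This proves (iv). ∎

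**Lemma 3.** Fix m and 0 < η < 1, and add ν = ε^m to every component of c in (10). For sufficiently small ε, no z^D_t vanishes and D* is unchanged. Moreover, the following reports are η-rounded:

$$\tilde z^D_t=\sigma_t\varepsilon^{t-1}\ \text{ if } t\text{ is live},\qquad \tilde z^D_t=\nu\ \text{ otherwise}. \tag{11}$$

**Proof.** The vector z^D is linear in c. For c = (1, …, 1), its components are

$$z_i=1-\sum_{j\ne i}A_{ij}\lambda^D_j .$$

This gives ‖λ^D‖_∞ ≤ 1/(1 − δ) and |z_i − 1| ≤ δ/(1 − δ). The perturbation therefore adds ν(1 + O(ε)) to every component. Since ν ≤ ε·ε^{t−1}, the assertions follow from Lemma 2. ∎

### 6.3 Deterministic Logics

**Theorem 5.** Let m ≥ 3 and κ_0 > 1, and consider only problems with κ ≤ κ_0.

(a) With exact data, zero multipliers being admitted, every deterministic logic needs at least m − 2 recalculations in the worst case.

(b) With η-rounded data, for any 0 < η < 1, every deterministic logic needs at least m − 2 recalculations in the worst case. It also needs at least ⌊(m − 3)²/4⌋ individual multipliers or rates in the worst case. Both bounds hold even if no z^D_t is allowed to vanish.

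**Proof.** Take ε small, and fix σ_1 = +1 and σ_2 = −1. The initial data, exact or reported by (11), are then independent of the later signs.

*Recalculations.* At each recalculation, fix the next unspecified sign so that its position is wrong for the chosen D. By Lemma 2(iii), or by (11), the answer does not depend on the signs still unspecified. After at most m − 3 recalculations, σ_m is still free. Its two values give the same answers but different sets D*.

*Individual numbers.* Use (11), and also conceal which constraint occupies each position after the second. Positions will be assigned in order. Let k be the number of unassigned constraints.

Call a request (D, i) *open* if i is unassigned and all assigned positions are right for D. The answer to any other request is already determined. Open requests will be answered by ν. Let P be the number of answered requests that are still open. The inequality P ≤ k − 1 is maintained while k ≥ 1.

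An *extension* gives the next position to an unassigned constraint that is the index of none of these P requests. Such a constraint exists because P < k. Its sign is chosen to be wrong for at least half of the P requests. Afterwards at most ⌊(k − 1)/2⌋ remain open, which preserves the inequality. An answered request ceases to be open only when a wrong position precedes its index, so its answer ν agrees with (11).

When a new request arrives, extend for as long as that request is open and P = k − 1. Then answer it.

Suppose the logic stops with k ≥ 1. Extend until k = 1, at which point P = 0. Either sign for the last constraint is consistent with all the answers, so the logic fails on one of two problems. A correct logic must therefore force every extension.

When k constraints first remain, P ≤ ⌊k/2⌋. The next extension is forced only at P = k − 1, which takes at least ⌊(k − 1)/2⌋ further open requests. Summing over k = 1, …, m − 2 gives ⌊(m − 3)²/4⌋. ∎

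Rounding with η < 1 preserves signs. Part (b) therefore also covers every deterministic logic that uses signs alone.

### 6.4 Randomized Logics

**Theorem 6.** In either setting of Theorem 5, a randomized logic limited to R recalculations has worst-case success probability at most

$$2^{-m}\sum_{j\le R+2}\binom mj .$$

In setting (b), a randomized logic limited to Q individual numbers has worst-case success probability at most exp(36 + 12Q/m − m/5).

A fixed positive success probability thus requires (1/2 − o(1))m recalculations and, with rounded data, Ω(m²) individual numbers.

**Proof.** It suffices to bound the success probability of a deterministic logic when σ is uniformly random.

*Recalculations.* Count the initial data as two recalculations. Record the first wrong position of a recalculation whenever it lies beyond the part of σ already exposed. At most R + 2 positions are recorded.

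Their set determines the whole run. If the next D is wrong on the exposed part, the answer is known. Otherwise its first wrong position is the next recorded one, or there is none if the record is exhausted. In either case D then gives the newly exposed signs. The number of possible outputs is therefore at most the stated sum, and each output is correct for only one σ.

*Individual numbers.* Also order the constraints uniformly at random. Count the initial data as 2m requests, and append m requests at the output set. Call a request a *hit* if its index is live and not yet exposed. After a hit, expose the constraints and signs in all positions through that index. A correct output leads to the exposure of every position.

Consider the hits until at least m/2 positions are exposed. Prescribe their times and the numbers s_1, …, s_h ≥ 1 of positions they expose. Under this prescription, the request at each hit time is a function of the part exposed earlier. If that part has length l < m/2, the conditional probability of a hit exposing s positions is at most

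$$\frac{2^{1-s}}{m-l}\le\frac2m\,2^{1-s}.$$

Multiply the product of these bounds by (3/2)^{s_1+⋯+s_h−m/2}, which is at least 1, and sum over all prescriptions. Since the sum of 2^{1−s}(3/2)^s over s ≥ 1 equals 6, the success probability is at most

$$(2/3)^{m/2}\sum_h\binom{Q+3m}{h}\Big(\frac{12}m\Big)^h\le\exp\Big(36+\frac{12Q}m-\frac m5\Big).\qquad∎$$

## 7. CONCLUSIONS

For any number of independent, normalized constraints, the desired active set can be found from multipliers alone, and it can be reached by safe single drops. The worst-case costs for deterministic logics with m ≥ 3 are as follows.

| Data | Recalculations | Intermediate multipliers |
|---|---|---|
| Exact, zero multipliers admitted | exactly m − 2 | at most (m − 2)(m + 1)/2 |
| η-rounded, no c_i zero | between m − 2 and 2(m − 2) | between ⌊(m − 3)²/4⌋ and (m − 2)(m + 1) |

The second row refers to problems with κ ≤ κ_0, for any κ_0 > 1 and 0 < η ≤ 10⁻⁴m⁻³κ_0⁻⁷.

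Two questions about exact data remain unsettled. One is whether a quadratic number of individual multipliers is necessary. The other is how far below m − 3 the number of recalculations can fall when no multiplier vanishes.
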